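\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\lpmln}{LP\textsuperscript{MLN}}

\title{A Short Proof of the Independent Set Theorem\\ for Strongly Equivalent Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The atoms of two finite ground disjunctive logic programs can be grouped by the positions at which they occur. Zhang, Zhang, Feng, and Wang call these groups independent sets. They show that, once the numbers of rules are fixed, strong equivalence in Answer Set Programming (ASP) and semi-strong equivalence in \lpmln{} depend only on whether each independent set has zero, one, or at least two atoms. They also show that shrinking a non-empty independent set to one atom preserves equivalence. In this paper, we give a short proof of their theorem that covers both semantics at once. Firstly, we construct a monotone map on interpretations that preserves the satisfaction of every rule, from which the theorem is immediate. Secondly, we derive their classification of the syntactic transformations that preserve equivalence and non-equivalence. Finally, we compare the two proofs.
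\end{abstract}

\section{Introduction}

In Answer Set Programming (ASP) \cite{GL}, strong equivalence is the relation that allows one group of rules to replace another inside every program. It holds exactly when the two groups have the same models in the logic of Here-and-There (HT-models) \cite{LPV,Turner}. For \lpmln{} \cite{LW}, an extension of ASP with weighted rules, Lee and Luo \cite{LL} and Wang et al.\ \cite{WSZZ} give a similar characterization of the corresponding relation, called structural or semi-strong equivalence.

Another line of work looks for conditions that can be read from the syntax of the rules. Lin and Chen \cite{LC} find such conditions for small numbers of rules with the help of a computer. Zhang et al.\ \cite{ZZFW} make the search automatic. They divide the atoms of a pair of finite ground programs into \emph{independent sets}, which are the regions of the Venn diagram formed by the heads, positive bodies, and negative bodies of the rules. Their main theorem \cite[Theorem 4.4]{ZZFW}, which we call the independent set theorem, has two parts. For fixed numbers of rules, equivalence depends only on which independent sets are empty and which are singletons. Moreover, equivalence survives when non-empty independent sets are shrunk to singletons.

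The proof in \cite{ZZFW}, the only earlier one that we know, changes the programs one atom at a time by so-called S-* transformations, and it studies the effect of a deletion by a long case analysis. In this paper, we compare the two pairs of programs directly. A rule can only detect whether an interpretation contains \emph{none}, \emph{some but not all}, or \emph{all} of the atoms of an independent set, and two atoms are enough to reproduce these three situations.

The paper proceeds as follows. Firstly, after the preliminaries, we turn this remark into a proof of both parts of the theorem, for ASP and \lpmln{} together (Section \ref{sec:main}). The only result we import is the characterization by HT-models, on which \cite{ZZFW} also relies. Secondly, we recover the preservation properties of the S-* transformations, which are no longer needed for the theorem (Section \ref{sec:trans}). Finally, we compare the argument with earlier work (Section \ref{sec:compare}).

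\section{Preliminaries}

This section fixes the language, its two semantics, and the corresponding equivalences.

\subsection{Syntax}

A \emph{rule} $r$ has the form
\[
h(r) \leftarrow pb(r),\ \mathit{not}\ nb(r),
\]
where the disjunctive head $h(r)$, the positive body $pb(r)$, and the negative body $nb(r)$ are finite sets of ground atoms. These sets may be empty and may overlap. A \emph{program} is a finite set of rules. In \lpmln{} each rule also has a real weight. The notions below do not depend on the weights, so we leave them out.

\subsection{Semantics}

An \emph{interpretation} is a set $Z$ of atoms. We call the three statements
\begin{equation}\label{eq:tests}
h(r)\cap Z=\emptyset, \qquad pb(r)\subseteq Z, \qquad nb(r)\cap Z=\emptyset
\end{equation}
the \emph{tests} of $r$ at $Z$. We write $Z\models r$ if at least one of them fails, and $Z\models P$ if $Z\models r$ for all $r\in P$. The \emph{reduct} of $P$ is
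\[
P^Z=\{h(r)\leftarrow pb(r) \mid r\in P,\ nb(r)\cap Z=\emptyset\}.
\]
In ASP, $Z$ is a \emph{stable model} of $P$ if it is an inclusion-minimal model of $P^Z$. In \lpmln{}, $Z$ is a stable model of $P$ if it is an ASP stable model of $\{r\in P\mid Z\models r\}$.

\subsection{Strong Equivalences}

From now on, one of the two semantics is fixed. Every statement and example applies to either choice.

\begin{definition}[Strong Equivalences]
Programs $P$ and $Q$ are \emph{equivalent}, written $P\equiv Q$, if $P\cup R$ and $Q\cup R$ have the same stable models for every program $R$. This relation is strong equivalence in ASP and semi-strong equivalence in \lpmln{}.
\end{definition}

\begin{definition}[HT-Models]
An \emph{HT-interpretation} is a pair $(X,Y)$ of interpretations with $X\subseteq Y$. We write $(X,Y)\models r$ if
\begin{itemize}
\item in ASP: $Y\models r$ and $X\models\{r\}^Y$;
\item in \lpmln{}: $Y\not\models r$ or $X\models\{r\}^Y$.\footnote{This is the definition in \cite{LL,WSZZ}, and the one used in the proofs of \cite{ZZFW}. Definition 2.6 of \cite{ZZFW} is printed with the additional requirement $Y\models r$, which would turn it into the definition for ASP.}
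\end{itemize}
The pair is an \emph{HT-model} of $P$, written $(X,Y)\models P$, if $(X,Y)\models r$ for all $r\in P$.
\end{definition}

\begin{proposition}\label{prop:tests}
Whether $(X,Y)\models r$ depends only on the outcomes of the tests of $r$ at $X$ and at $Y$. If one and the same test fails at both $X$ and $Y$, then $(X,Y)\models r$.
\end{proposition}

\begin{proof}
We have $Y\not\models r$ iff all three tests hold at $Y$. We have $X\not\models\{r\}^Y$ iff the first two tests hold at $X$ and the third holds at $Y$. Both claims follow.
\end{proof}

The next theorem is due to Lifschitz et al.\ \cite{LPV} and Turner \cite{Turner} for ASP, and to Lee and Luo \cite{LL} and Wang et al.\ \cite[Lemma 3.11]{WSZZ} for \lpmln{}.

\begin{theorem}\label{thm:ht}
$P\equiv Q$ iff $P$ and $Q$ have the same HT-models.
\end{theorem}

\section{Independent Sets and the Main Theorem}\label{sec:main}

In this section, we first recall the notions of \cite{ZZFW} in which the main theorem is stated. Then we construct the map on interpretations and prove the theorem.

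\subsection{Independent Sets}

Programs are now written as lists of rules, with repetitions allowed. For a pair $T=\langle P,Q\rangle$, let $r_1,\dots,r_\ell$ be the rules of $P$ followed by those of $Q$, and let
\[
(S_1,\dots,S_{3\ell})=\bigl(h(r_1),pb(r_1),nb(r_1),\dots,h(r_\ell),pb(r_\ell),nb(r_\ell)\bigr).
\]

\begin{definition}[Independent Sets]
For a non-empty $J\subseteq\{1,\dots,3\ell\}$, the \emph{independent set} $I_J$ of $T$ consists of the atoms $a$ with $\{i\mid a\in S_i\}=J$.
\end{definition}

The independent sets are pairwise disjoint, and
\begin{equation}\label{eq:union}
S_i=\bigcup_{J\ni i} I_J \qquad (1\le i\le 3\ell).
\end{equation}
For example, if $r_1$ is $a\vee b\vee c$ and $r_2$ is $b\leftarrow a,c$, with $\ell=2$, then the non-empty independent sets are $I_{\{1,5\}}=\{a,c\}$ and $I_{\{1,4\}}=\{b\}$.

For a second pair $T'=\langle P',Q'\rangle$, we write $T\approx T'$ if $|P|=|P'|$ and $|Q|=|Q'|$. The objects belonging to $T'$ are denoted by $r'_j$, $S'_i$, and $I'_J$.

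\begin{definition}[Independent Set Conditions]
The \emph{independent set condition} $IC(T)$ records, for each $J$, whether $I_J$ has zero, one, or at least two atoms. For $T\approx T'$, we write $IC(T)\le IC(T')$ if, for every $J$,
\begin{equation}\label{eq:order}
I_J=\emptyset \iff I'_J=\emptyset, \qquad\text{and}\qquad |I_J|\ge 2 \implies |I'_J|\ge 2.
\end{equation}
We write $IC(T)<IC(T')$ if in addition $IC(T)\ne IC(T')$.
\end{definition}

Thus $IC(T)<IC(T')$ means, as in \cite{ZZFW}, that the same indices give non-empty sets in both pairs, and that the indices of the singletons of $T'$ form a proper subset of those of $T$.

\subsection{Proof of the Main Theorem}

\begin{lemma}\label{lem:map}
Let $T\approx T'$ and $IC(T)\le IC(T')$. There is a map $f$ on interpretations, monotone under inclusion, such that for all $Z$ and $i$,
\begin{equation}\label{eq:transfer}
S_i\cap Z=\emptyset \iff S'_i\cap f(Z)=\emptyset, \qquad\text{and}\qquad S_i\subseteq Z\iff S'_i\subseteq f(Z).
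\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:order}, $I_J$ and $I'_J$ are empty for the same indices $J$, and we discard these indices. For each remaining $J$, fix an atom $a_J\in I'_J$. Let $f(Z)$ be the union of the sets
\[
f_J(Z)=
\begin{cases}
\emptyset & \text{if $Z$ contains none of the atoms of $I_J$,}\\
\{a_J\} & \text{if $Z$ contains some but not all of them,}\\
I'_J & \text{if $Z$ contains all of them.}
\end{cases}
\]
Since $\emptyset\subseteq\{a_J\}\subseteq I'_J$, the map $f$ is monotone. Since the sets $I'_J$ are disjoint, $f(Z)\cap I'_J=f_J(Z)$.

The middle case occurs only if $|I_J|\ge2$, and then $\{a_J\}\ne I'_J$ by \eqref{eq:order}. Hence $Z$ is disjoint from $I_J$ iff $f(Z)$ is disjoint from $I'_J$, and $Z$ includes $I_J$ iff $f(Z)$ includes $I'_J$. By \eqref{eq:union}, taking the conjunction over all $J\ni i$ gives \eqref{eq:transfer}.
\end{proof}

\begin{theorem}[Independent Set Theorem {\cite[Theorem 4.4]{ZZFW}}]\label{thm:main}
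Let $T=\langle P,Q\rangle$ and $T'=\langle P',Q'\rangle$ be pairs of programs with $T\approx T'$. In both ASP and \lpmln{}:
\begin{itemize}
\item[(I)] if $IC(T)=IC(T')$, then $P\equiv Q$ iff $P'\equiv Q'$;
\item[(II)] if $IC(T)<IC(T')$, then $P'\equiv Q'$ implies $P\equiv Q$; equivalently, $P\not\equiv Q$ implies $P'\not\equiv Q'$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $IC(T)\le IC(T')$ and $P'\equiv Q'$, and take $f$ from Lemma \ref{lem:map}. If $(X,Y)$ is an HT-interpretation, then so is $(f(X),f(Y))$, because $f$ is monotone. By \eqref{eq:transfer}, the tests of $r_j$ at any $Z$ have the same outcomes as the tests of $r'_j$ at $f(Z)$. So $(X,Y)\models r_j$ iff $(f(X),f(Y))\models r'_j$, by Proposition \ref{prop:tests}. Using Theorem \ref{thm:ht} in the middle step, we get
\[
(X,Y)\models P \iff (f(X),f(Y))\models P' \iff (f(X),f(Y))\models Q' \iff (X,Y)\models Q.
\]
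Hence $P\equiv Q$, again by Theorem \ref{thm:ht}. This proves (II) and one direction of (I). Exchanging $T$ and $T'$ gives the other direction.
\end{proof}

For fixed $|P|$ and $|Q|$, there are finitely many independent set conditions. By part (I), checking one pair for each of them yields a necessary and sufficient syntactic condition for equivalence.

\section{Properties of S-* Transformations}\label{sec:trans}

In this section, we first derive the classification of the S-* transformations given in \cite[Section 3.3]{ZZFW}. Then we treat a case in which even the last atom of an independent set can be deleted safely.

\subsection{SE-Preserving and NSE-Preserving Properties}

\begin{definition}[S-* Transformations]
An S-* transformation changes one independent set $I$ of a pair and rebuilds the rules by \eqref{eq:union}. An atom is \emph{fresh} if it does not occur in the pair.
\begin{itemize}
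\item S-RP replaces an atom of $I$ by a fresh atom.
\item S-DL, S-RD-2, and S-RD-1 delete an atom of $I$, when $|I|\ge3$, $|I|=2$, and $|I|=1$, respectively.
\item S-AD, S-EX-1, and S-EX-0 add a fresh atom to $I$, when $|I|\ge2$, $|I|=1$, and $|I|=0$, respectively.
\end{itemize}
A transformation is \emph{SE-preserving} if it always takes equivalent pairs to equivalent pairs, and \emph{NSE-preserving} if it always takes non-equivalent pairs to non-equivalent pairs.
\end{definition}

\begin{theorem}[{\cite[Table 2]{ZZFW}}]\label{thm:table}
In both ASP and \lpmln{}, the S-* transformations have the following properties.
\begin{center}\upshape
\begin{tabular}{lccccccc}
\hline
 & S-RP & S-DL & S-RD-2 & S-RD-1 & S-AD & S-EX-1 & S-EX-0\\
\hline
SE-preserving & Yes & Yes & Yes & No & Yes & No & No\\
NSE-preserving & Yes & Yes & No & No & Yes & Yes & No\\
\hline
\end{tabular}
\end{center}
\end{theorem}

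\begin{proof}
S-RP, S-DL, and S-AD leave the independent set condition unchanged. S-RD-2 lowers it in the order $<$, and S-EX-1 raises it. So every ``Yes'' is an instance of Theorem \ref{thm:main}.

Example \ref{ex:no} gives the three entries ``No'' for S-RD-1 and S-RD-2. These transformations are undone by S-EX-0 and S-EX-1, respectively, so the same examples read backwards give the other three.
\end{proof}

\begin{example}\label{ex:no}
\emph{S-RD-1 is not SE-preserving.} Every HT-interpretation satisfies $a\vee b\leftarrow a$, so this rule is equivalent to the empty program. The set $\{a\}$ is independent. Deleting $a$ leaves the fact $b$, which $(\emptyset,\{b\})$ does not satisfy.

\emph{S-RD-1 is not NSE-preserving} (this example is from \cite{ZZFW}). The pair $(\{a\},\{a,b\})$ is an HT-model of $\{a\vee b\}$ and not of $\{b\}$. The set $\{a\}$ is independent, and deleting $a$ makes the programs identical.

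\emph{S-RD-2 is not NSE-preserving.} Let $P$ consist of $a\vee b\vee c$ and $b\leftarrow a,c$, and let $Q$ be $P$ together with the fact $b$. The pair $(\{a\},\{a,b\})$ is an HT-model of $P$ and not of $Q$. Deleting $c$ from the independent set $\{a,c\}$ turns the rules of $P$ into $a\vee b$ and $b\leftarrow a$. Suppose that $(X,Y)\not\models b$. Then $b\notin X$, so $X$ violates the first rule if $a\notin X$ and the second if $a\in X$. Both rules are their own reducts. In \lpmln{} we also have $b\in Y$, so $Y$ satisfies both. In either semantics, $(X,Y)$ therefore violates one of the two rules. Adding the fact $b$ thus removes no HT-model, and the new programs are equivalent.
\end{example}

\subsection{Deleting the Last Atom of an Independent Set}

To prune their search, Zhang et al.\ use one more property \cite[Theorem 4.7]{ZZFW}. It says that deleting an atom preserves equivalence for what they call NSV-tuples, in which $pb(r)\cap(h(r)\cup nb(r))=\emptyset$ for every rule $r$. The restriction is needed only for the deleted atom.

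\begin{theorem}\label{thm:last}
Let $a$ be an atom such that no rule $r$ of $P$ or $Q$ has $a\in pb(r)\cap(h(r)\cup nb(r))$. Let $P^-$ and $Q^-$ be obtained by erasing $a$ from all heads and bodies. In both ASP and \lpmln{}, $P\equiv Q$ implies $P^-\equiv Q^-$.
\end{theorem}

\begin{proof}
Given an HT-interpretation $(X,Y)$, put $u=(X\setminus\{a\},Y\setminus\{a\})$ and $v=(X\cup\{a\},Y\cup\{a\})$. Let $r$ be a rule of $P$ or $Q$, and let $r^-$ be $r$ with $a$ erased. Say that $u$ or $v$ \emph{matches} if the tests of $r$ at its two components have the same outcomes as the tests of $r^-$ at $X$ and $Y$. By the assumption on $a$, there are three possibilities.
\begin{itemize}
\item $a$ does not occur in $r$. Then both $u$ and $v$ match.
\item $a$ occurs only in $pb(r)$. Then $v$ matches, and the second test fails at both components of $u$.
\item $a$ occurs only in $h(r)\cup nb(r)$. Then $u$ matches, and the first or the third test fails at both components of $v$.
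\end{itemize}
In each case, Proposition \ref{prop:tests} shows that $(X,Y)\models r^-$ iff both $u$ and $v$ satisfy $r$. So $(X,Y)\models P^-$ iff both $u$ and $v$ are HT-models of $P$, and likewise for $Q$. The claim follows from Theorem \ref{thm:ht}.
\end{proof}

\section{Comparison with Zhang et al.'s Approach}\label{sec:compare}

Firstly, we compare the two proofs. The notions of independent sets and S-* transformations, and the statements of Theorems \ref{thm:main} and \ref{thm:table}, are due to Zhang et al.\ \cite{ZZFW}. Their route to Theorem \ref{thm:main} has four steps:
\begin{itemize}
\item tabulate how deleting an atom affects the satisfaction of an \lpmln{} rule, in six rows and six columns;
\item prove that S-DL is SE-preserving in two cases, and NSE-preserving in six cases, one of which is written out;
\item treat S-RP by renaming, S-AD and S-EX by inversion, and S-RD-2 and ASP by analogy;
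\item connect the two given pairs by a sequence of transformations.
\end{itemize}
The cases arise because a rule can change its truth value in a given HT-interpretation when an atom is deleted. The map $f$ changes the interpretation so that every rule keeps its truth value. As a result, Lemma \ref{lem:map} and the short proof after it replace all four steps. Growing and shrinking are handled by the same map, and so are the two semantics.

Secondly, the map has familiar relatives. Counting the elements of Venn regions up to a threshold is the classical method for monadic first-order logic \cite{Behmann}. Lin and Chen \cite{LC} express strong equivalence with unary predicates for heads and bodies, and bound the number of atoms needed to verify a conjectured condition. Hecher and Kiesel \cite{HK} remove atoms with duplicate roles in a kernelization for ASP. The map $f$ can also be read as a substitution in the logic of Here-and-There, which replaces $a_J$ by $\bigvee I_J$ and every other atom of $I'_J$ by $\bigwedge I_J$. Our proof uses none of the results of these papers.

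Finally, Corollary 4.5 of \cite{ZZFW} is presented there as a consequence of the main theorem, and we do not derive it because it fails in general. It asserts that if certain singletons can each be enlarged without losing equivalence, then they can all be enlarged together.

\begin{example}
Let $A$, $B$, and $C$ be pairwise disjoint non-empty finite sets of atoms. Writing heads and bodies as sets, let
\[
P=\{\,A\cup C\leftarrow\emptyset,\quad C\leftarrow A,\quad B\cup C\leftarrow\emptyset,\quad C\leftarrow B\,\},
\qquad Q=P\cup\{C\leftarrow\emptyset\}.
\]
The non-empty independent sets are $A$, $B$, and $C$. If $A$ or $B$ is a singleton, then $P\equiv Q$ by the last argument of Example \ref{ex:no}, with the disjunction of $C$ in place of $b$. If neither is a singleton, let $X$ consist of one atom of $A$ and one atom of $B$. Then $(X,X\cup C)$ is an HT-model of $P$ and not of $Q$. So, starting from three singletons, enlarging any one of them preserves equivalence, while enlarging all three does not.
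\end{example}

This example has five distinct rules, so it does not contradict the conditions that \cite{ZZFW} reports for problems with at most three rules.

\section{Conclusion}

We have given a short proof of the independent set theorem for finite ground disjunctive programs, for strong equivalence in ASP and semi-strong equivalence in \lpmln{}. The proof consists of one monotone map that copies the pattern ``none, some, all'' from one family of independent sets to another. The classification of the S-* transformations follows from the theorem and three small examples. The proof of the theorem uses the semantics only through Theorem \ref{thm:ht} and the first claim of Proposition \ref{prop:tests}, so it applies to any other semantics of these rules for which those two statements hold.

\end{document}
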